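# Stability without Sufficient Conditions: The Worst-Case Gain of Dynamic Regularized Modified BPDN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic regularized modified BPDN (reg-mod-BPDN), which reconstructs a sequence of sparse signals by feeding back the support and the values of its previous estimate. Existing stability results for such recursions assume restricted isometry, a signal change model, a good initial estimate and tuned thresholds. We ask what the recursion can do when none of these holds. (1) It never diverges. For every fixed measurement matrix $A$ and every bounded input, the error has a time-invariant bound, governed by an explicitly defined number $\Gamma(A)$. (2) For every matrix without parallel columns, bounded noise can drive the error to this bound, up to polynomial factors, even when the signal is zero. (3) Incoherence forces $\Gamma$ to be exponentially large. For example, $\Gamma\ge 2^{1/\nu}-1$ for every $n\times m$ matrix in general position with unit-norm columns, coherence $\nu$ and $m\ge3n$. We also show that the recursion can remember one corrupted frame forever, and that CS-residual diverges on some periodic inputs.

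**Index Terms:** compressive sensing, recursive sparse reconstruction, modified-CS, stability

## I. Introduction

This paper concerns the recursive reconstruction of $m$-length sparse vectors, $x_t$, from $n<m$ noisy measurements per frame,
$$y_t=Ax_t+w_t. \tag{1}$$
Lu and Vaswani [1] proposed to estimate $x_t$ by solving
$$\min_b\ \gamma\|b_{T^c}\|_1+\tfrac12\|y_t-Ab\|^2+\tfrac{\lambda}{2}\|b_T-\hat\mu_T\|^2, \tag{2}$$
where $T$ is the previous support estimate and $\hat\mu_T$ holds the previous values on it. For one frame, they obtained an error bound that needs no sufficient conditions. We ask whether the whole recursion has such a bound. *Can a bounded input make the estimates diverge? If not, how large can they become?*

Nothing in (2) pulls $b_T$ toward zero. After a scene change or a burst of noise, $T$ may have more than $n$ elements. The estimate can then carry a component in the null space of $A$, which the measurements do not see. Each later support change can add to this component.

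Our contributions are as follows.

1. We bound the error at all times, for any bounded input, any initial estimate and any positive $\gamma,\lambda$ (Theorem 1). The bound is governed by a number $\Gamma(A)$.
2. We show that $\Gamma(A)$ is the worst-case gain, up to polynomial factors, for each matrix without parallel columns (Theorem 2).
3. We bound $\Gamma$ above by a ratio of determinants, and below by an exponential in the inverse coherence (Theorem 3). Thus the property that guarantees recovery of one frame also forces a large worst-case gain.
4. We show that the gain can be exponential even when all submatrices have polynomially bounded pseudo-inverses. We also treat a single corrupted frame, and compare with CS-residual.

### A. Notations and Problem Definition

We write $[m]=\{1,\dots,m\}$. A prime denotes the transpose and $\dagger$ the pseudo-inverse. The symbol $\|\cdot\|$ denotes the $\ell_2$ norm or the spectral norm. The columns of $A$ are $A_j$, and $A_S$ collects those indexed by $S$. The standard basis vectors are $e_j$, and $\Pi_F$ is the orthogonal projector onto a subspace $F$.

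The matrix $A$ has rank $n$ and smallest singular value $\sigma>0$. Its null space is $K$, and $P=\Pi_K$. It is *in general position* if any $n$ of its columns are linearly independent. When its columns have unit norm, its *coherence* is $\nu=\max_{i\ne j}|A_i'A_j|$.

Our problem is to determine the largest error, over all times and all inputs of a given size.

### B. Related Work

Modified-CS [2] feeds back only the support. Its stability was studied by Zhan and Vaswani [3], and that of the constrained version of (2) by Raisali and Vaswani [4]. These results assume restricted isometry, a signal change model, an accurate start, and a support threshold matched to the noise. See [5] for a review. The tracking bounds in [6], [7] also use restricted isometry, and concern methods that put an $\ell_1$ cost on every coordinate. All these works show that the error stays small under favorable conditions. We determine what happens without such conditions, and we know of no earlier time-invariant bound of this kind for (2).

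The closest mathematical precedents are the perceptron cycling theorem [8] and the boundedness of successive projections onto finitely many affine subspaces [9], [10], recently extended in [11]. We borrow their idea of induction on dimension. Those theorems do not apply directly, since a step of (2) is not such a projection. Our induction also gives an exact reachable set, which leads to the matching lower bound. Confinement of motion that is allowed only near hyperplanes, with constants given by volumes, also appears in Nekhoroshev theory [12].

Gaussian matrices are known to have exponentially ill-conditioned square submatrices [13], [14]. We use this only in Corollary 2.

### C. Paper Organization

Sec. II describes the recursion. Sec. III gives the error bound. Sec. IV shows that it is attained and estimates $\Gamma$. Sec. V gives examples and comparisons, and Sec. VI concludes. The proofs are in the Appendix.

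## II. Dynamic Reg-mod-BPDN

Fix $\gamma>0$, $\lambda>0$ and $\rho\ge0$. The following is the recursion of [1], with an arbitrary initial estimate $\hat x_0$.

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Let $T=T_t=\{i:|(\hat x_{t-1})_i|>\rho\}$. Set $\hat\mu_T=(\hat x_{t-1})_T$ and $\hat\mu_{T^c}=0$.
> 2. Let $\hat x_t$ be any minimizer of (2).

If $\hat x_0=0$, the first frame is ordinary BPDN.

A vector $b$ minimizes (2) if and only if $r=y_t-Ab$ satisfies
$$A_T'r=\lambda(b-\hat\mu)_T,\qquad A_{T^c}'r\in\gamma\,\partial\|b_{T^c}\|_1. \tag{3}$$
With $r_t=y_t-A\hat x_t$, this gives
$$\hat x_t-\hat x_{t-1}=\lambda^{-1}A'r_t+\eta_t,\qquad \eta_t\text{ supported on }T_t^c. \tag{4}$$
Since $PA'=0$, the null space component changes only through coordinates that are currently small. Our analysis rests on this fact.

### A. Limitations and Assumptions

The matrix is the same at all times. Our upper bound is finite but usually large, and Theorem 2 shows that this cannot be avoided. The noise in Theorem 2 is adversarial, and its allowed norm exceeds $\gamma+\rho$ by a polynomial factor. That theorem therefore does not conflict with [3], [4], and it does not predict typical behavior under random noise.

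## III. Bounding the Reconstruction Error

### A. Definitions

Let $k_j=Pe_j$, so that $z_j=k_j'z$ for $z\in K$. A *flat* is a subspace
$$F=\operatorname{span}\{k_j:j\in J\},\qquad J\subseteq[m].$$
The vectors of $K$ orthogonal to $F$ are the null vectors that vanish on $J$. For $k_j\notin F$, let
$$v_{F,j}=\frac{k_j-\Pi_Fk_j}{\|k_j-\Pi_Fk_j\|^2}. \tag{5}$$
This is the shortest null vector that vanishes on $J$ and has $j$th entry $1$.

Put $S=(J\cup\{j\})^c$. For $j\notin J$, the condition $k_j\notin F$ means that $A_j$ lies in the range of $A_S$, and then $(v_{F,j})_S=-A_S^\dagger A_j$. These are the vectors that define the exact recovery coefficient (ERC) of [15], but here $S$ is large.

**Definition 1.** Let $Z_{\{0\}}=\{0\}$. By recursion on the dimension of the flat, define
$$h_{F,j}=1+\sup_{z\in Z_F}|z_j|,\qquad Z_G=\bigcup_{(F,j)}\{z+\theta v_{F,j}:z\in Z_F,\ |\theta|<h_{F,j}\}. \tag{6}$$
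The union is over flats $F$ and indices $j$ with $k_j\notin F$ and $G=F+\operatorname{span}\{k_j\}$. Finally, let
$$\Gamma=\Gamma(A)=\sup_{z\in Z_K}\|z\|.$$

By induction, $Z_F$ is bounded, open in $F$, symmetric and star-shaped about $0$. Also $Z_F\subseteq Z_K$ and $1\le\Gamma<\infty$. The number $\Gamma$ depends only on the null space of $A$.

### B. Reconstruction error bound

**Theorem 1.** *Let $\bar x$ be any vector, and suppose that $\|y_t-A\bar x\|\le\epsilon$ for all $t\ge1$. Define*
$$\beta=2\epsilon+\sqrt m\,\rho\|A\|,\qquad U=\|A(\hat x_0-\bar x)\|+\Big(1+\frac{\lambda}{\sigma^2}\Big)\beta+\frac{\sqrt m\,\gamma}{\sigma},\qquad \omega=\rho+\frac U\sigma+\frac{U^2}{4\gamma}.$$
*The following hold for all $t$.*

1. *If $\bar x=0$, then $\|\hat x_t-\hat x_0\|\le2(\Gamma+1)\omega$.*
2. *If $\bar x=0$, then also $\|\hat x_t\|\le\|\hat x_0\|+\omega+\sqrt{2\omega(\omega+m\rho+m\gamma/\lambda)\,t}$.*
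3. *If $\bar x$ has $s$ nonzero entries, then $\|\hat x_t-\bar x\|\le(2\Gamma+1)^{s+1}(2\omega+\|\hat x_0-\bar x\|)$.*

Part 1 says that bounded measurements always give bounded estimates. Part 2 limits the speed of growth and does not involve $\Gamma$. Part 3 gives an error bound for signals that vary around a reference $\bar x$, once $\|x_t-\bar x\|$ is added. This bound does not depend on the amplitude of $\bar x$. It scales linearly when $\epsilon$, $\gamma$, $\rho$ and the initial error are scaled together.

### C. Proof Outline

1. We show that the residual contracts whenever it is large. This bounds the row space component of $\hat x_t$ and the size of new entries (Lemma 1).
2. By (4), the null space component can then move along $k_j$ only while its $j$th entry is small.
3. We solve this constrained motion exactly. The set reachable from $0$ is a multiple of $Z_K$, and the displacement from any starting point is bounded (Lemma 2).

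The lemmas are stated in Appendix A and proved in Appendix E.

## IV. Tightness of the Bound

Let $\alpha=\min_{i\ne j}\operatorname{dist}(A_i,\operatorname{span}\{A_j\})$. This is positive when no column is zero or parallel to another. Call a quantity *polynomial* if it is bounded by a universal polynomial in $m,\|A\|,1/\sigma,1/\alpha,\lambda,1/\lambda$.

**Theorem 2.** *Suppose that $\alpha>0$. There is a polynomial $C\ge1$ with the following property. Let $\epsilon\ge C(\gamma+\rho)$, $\hat x_0=0$ and $x_t=0$ for all $t$. Then some finite noise sequence with $\|w_t\|\le\epsilon$ gives a unique minimizer of (2) at every frame, and at the last frame*
$$\|\hat x_t\|\ge\Gamma\epsilon/C.$$

*Proof:* See Appendix B.

**Corollary 1 (worst-case gain).** *Let $\alpha>0$ and $\hat x_0=0$. Let $\mathcal E(\epsilon)$ be the supremum of $\|\hat x_t\|$ over all times and all inputs bounded by $\epsilon$. For a polynomial $C$ and all $\epsilon\ge C(\gamma+\rho)$,*
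$$\frac{\Gamma}{C}\ \le\ \frac{\mathcal E(\epsilon)}{\epsilon}\ \le\ C\,\frac{\epsilon}{\gamma}\,\Gamma .$$

This combines Theorems 1 and 2, since $\omega$ is at most a polynomial times $\epsilon^2/\gamma$ in this range. When $\epsilon/\gamma$ is polynomial, the gain is therefore $\Gamma$ up to polynomial factors.

**Remark 1 (time scale).** By part 2 of Theorem 1, reaching this error takes at least $\Gamma^2$ frames, up to factors polynomial in the same quantities and in $\epsilon/\gamma$.

### A. Obtaining Computable Bounds

Definition 1 involves exponentially many chains of flats. Following one chain gives a lower bound in polynomial time.

Start from any $J$, its flat $F$, the set $\mathcal B=\{0\}$ and weights $M_i=1$. A *pivot* on an index $j$ with $k_j\notin F$ performs
$$\mathcal B\leftarrow\mathcal B+(-M_j,M_j)\,v_{F,j},\qquad M_i\leftarrow M_i+M_j|(v_{F,j})_i|\quad(i\ne j), \tag{7}$$
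and then adds $j$ to $J$ and updates $F$. By (6) and induction, $\mathcal B\subseteq Z_F$ and
$$M_i=1+\sup_{z\in\mathcal B}|z_i|\le1+\Gamma\qquad(i\notin J). \tag{8}$$
A greedy choice of pivots gives the last two parts of the next result.

**Theorem 3.**

1. *For every $A$,*
$$\Gamma\le(m-n)\max_B\frac{\sqrt{\det AA'}}{|\det A_B|},$$
*where $B$ ranges over the invertible $n\times n$ submatrices. If $A$ has integer entries, then $\Gamma\le(m-n)\sqrt{\det AA'}$.*

2. *If $A$ has unit-norm columns and $D=\lfloor m/n\rfloor$, then*
$$\Gamma+1\ge\prod_{i=1}^{D-1}\Big(1+\frac1{\nu i}\Big)\ge2^{\min\{D-1,\ \lfloor1/\nu\rfloor\}}.$$

3. *If $A$ has unit-norm columns and is in general position, then*
$$\Gamma+1\ge\prod_{i=n}^{m-1}\Big(1+\frac1{\nu i}\Big)\ge\Big(\frac{m+n}{2n}\Big)^{1/\nu}.$$

*Proof:* See Appendix C.

The standard condition $(2s-1)\nu<1$ makes the ERC positive on all supports of size $s$ [15]. By Theorem 3, it also forces $\Gamma+1\ge2^{2s-1}$, provided that $m\ge2sn$, or that $m\ge3n$ and $A$ is in general position. The reason is that incoherence makes $\|A_S^\dagger A_j\|_1$ small for small $S$, but at least $1/\nu$ once $A_S$ spans $A_j$.

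**Remark 2 (a leak removes $\Gamma$).** Replace $\hat\mu$ by $(1-\zeta)\hat\mu$, where $0<\zeta<1$. For $\bar x=0$, the proof of Lemma 1 still applies. With (3), it gives
$$\|\hat x_t\|\le(1-\zeta)\|\hat x_{t-1}\|+\|A\|U/\lambda+U^2/(4\gamma).$$
The resulting time-invariant bound is free of $\Gamma$. The price is a bias toward zero.

## V. Examples and Comparisons

The results of this section are proved in Appendix D.

### A. Fourier and Gaussian matrices

Real partial Fourier matrices of prime length, with cosine and sine rows taken in pairs, are in general position by Chebotarëv's theorem [16]. Their columns have equal norms, so part 3 of Theorem 3 applies. For Gaussian matrices we obtain the order of $\log\Gamma$.

**Corollary 2.** *Let $A$ have iid standard Gaussian entries, with $2n\le m\le C_0n$. There are $c_1,c_2>0$, depending only on $C_0$, such that $e^{c_1n}\le\Gamma\le e^{c_2n}$ with probability tending to one as $n\to\infty$.*

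### B. Comparison with mod-BPDN

A large $\Gamma$ need not come from an ill-conditioned submatrix.

**Proposition 1.** *Let $n\ge12$, and let $H$ be the cyclic difference matrix, $(Hp)_i=p_i-p_{i-1}$. Take $A=[\,H\ \ \tfrac14I\,]$. Then $\|A_S^\dagger\|\le4n$ for every set $S$ of independent columns, but $\Gamma+1\ge1.2^{\,n-11}$.*

Mod-BPDN is (2) with $\lambda=0$. For any $T$, it has a minimizer $b$ supported on independent columns, and $\|Ab\|\le\|y_t\|$. For this matrix, such a minimizer has norm at most $4n\|y_t\|$. Feeding back the values as well as the support thus changes the gain from linear to exponential.

### C. A single corrupted frame

Part 1 of Theorem 1 bounds the displacement from any initial state. It therefore also prevents a large error from decaying.

**Proposition 2.** *Let $A$ be in general position. Suppose that $|T_{t_0}|\le m-2n$, and that $\hat x_{t_0}$ has at most $n$ nonzero entries outside $T_{t_0}$ (as it does when the minimizer is unique). If $\|y_t\|\le\epsilon$ for all $t>t_0$, then*
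$$\|\hat x_t\|\ge\|y_{t_0}\|/\|A\|-C'\qquad\text{for all }t\ge t_0,$$
*where $C'$ depends only on $A,\gamma,\lambda,\rho,\epsilon$.*

After a large outlier, the algorithm restores the data fit by adding new entries that cancel the wrong ones. The result is nearly a null vector, and it stays in the estimate.

### D. Comparison with CS-residual

CS-residual [1] outputs $\hat x_t=\hat\mu+\hat b$, where $\hat b$ minimizes $\gamma\|b\|_1+\frac12\|y_t-A\hat\mu-Ab\|^2$. Take $\hat\mu$ as in Algorithm 1.

**Proposition 3.** *Let $A$ have unit-norm columns and $\nu<1$. There is an input of period $m$ for which CS-residual satisfies $\liminf_t\|\hat x_t\|/t>0$.*

On the same input, reg-mod-BPDN stays bounded by Theorem 1.

## VI. Conclusions and Future Work

We showed that dynamic reg-mod-BPDN has a time-invariant error bound without sufficient conditions. Its worst-case gain is $\Gamma(A)$ up to polynomial factors, and incoherence makes this gain exponentially large.

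We do not know whether the exponent $s+1$ in part 3 of Theorem 1 is necessary. It would also be useful to determine the long-run error under random noise, and to treat matrices that change with time.

## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *Under the assumptions of Theorem 1, $\|A(\hat x_t-\bar x)\|\le U$ for $t\ge0$. For $t\ge1$, we have $\|r_t\|\le U$ and $\|(\hat x_t)_{T_t^c}\|_1\le U^2/(4\gamma)$.*

A *move of width $W$* takes $z\in K$ to $\tilde z=z+\delta k_j$, where $|z_j|<W$ and $|\tilde z_j|<W$. Its *direction* is $k_j$. A *walk* is a finite sequence of moves. Every move can be reversed.

**Lemma 2.** *Consider walks of width $W$.*

1. *Let $z,\tilde z\in K$ satisfy $\tilde z-z\in\operatorname{span}\{k_j:j\in J\}$, with $|z_j|,|\tilde z_j|<W$ for all $j\in J$. Then a walk joins $z$ to $\tilde z$.*
2. *If the directions of a walk span $F$, then $\Pi_Fz\in WZ_F$ for every point $z$ on it. In particular, its endpoints are at most $2\Gamma W$ apart.*
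3. *Every point of $WZ_F$ can be reached from $0$ by a walk with directions in $F$.*

Put $z_t=P(\hat x_t-\bar x)$. By Lemma 1,
$$\|(I-P)(\hat x_t-\bar x)\|\le U/\sigma. \tag{9}$$
For $j\in T_t^c$ we have $|(\hat x_{t-1})_j|\le\rho$ and $|(\hat x_t)_j|\le U^2/(4\gamma)$. Together with (4) and (9), this gives
$$z_t-z_{t-1}=\sum_{j\in T_t^c}(\eta_t)_jk_j,\qquad |(z_{t-1})_j|,\ |(z_t)_j|\le\omega+|\bar x_j|\quad(j\in T_t^c). \tag{10}$$

*Part 1.* By (10) and Lemma 2(1), a walk of any width $W>\omega$ joins $z_0$ to $z_t$. Hence $\|z_t-z_0\|\le2\Gamma\omega$. Adding (9) at times $0$ and $t$ gives the claim.

*Part 2.* By (10),
$$\|z_t\|^2-\|z_{t-1}\|^2=(z_t+z_{t-1})'\eta_t\le2\omega\|\eta_t\|_1.$$
By (3), (4) and Lemma 1, $\|\eta_t\|_1\le\omega+m\rho+m\gamma/\lambda$. Sum over time and use (9).

*Part 3.* Let $E_0=2\omega+\|z_0\|$, $d_{-1}=0$ and $d_i=2\Gamma(E_0+d_{i-1})$. Let $i(t)$ count the indices in the support of $\bar x$ that have belonged to $T_u^c$ for some $1\le u\le t$. We show by induction on $t$ that $\|z_t-z_0\|\le d_{i(t)}$.

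Suppose that such an index $j$ first belongs to $T_u^c$ at time $u\le t$. Then $i(u-1)\le i(t)-1$, so
$$|\bar x_j|\le|(\hat x_{u-1})_j|+U/\sigma+\|z_{u-1}\|\le\omega+\|z_0\|+d_{i(t)-1}.$$
By (10), a walk of any width greater than $E_0+d_{i(t)-1}$ joins $z_0$ to $z_t$. Lemma 2(2) completes the induction. Finally,
$$\|\hat x_t-\bar x\|\le E_0+d_s=(2\Gamma+1)^{s+1}E_0.\qquad\blacksquare$$

### B. Proof of Theorem 2

We make Algorithm 1 follow a prescribed walk. At each frame we choose $b$ and $r$ satisfying (3), and supply the input $y_t=Ab+r$.

If at most one $j\in T^c$ has $|A_j'r|=\gamma$, then $b$ is the unique minimizer. Indeed, strict convexity of the two quadratic terms makes $Ab$ and $b_T$ common to all minimizers. By (3), all minimizers vanish on the rest of $T^c$, and this determines $b_j$. Every frame below has this property.

Put
$$g_j=\frac{\gamma A_j}{\|A_j\|^2},\qquad \tau=\frac{\gamma\|A\|}{\lambda\alpha},\qquad W_0=\sqrt m\,(\rho+2m\tau).$$
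Then $\|g_j\|\le\gamma/\alpha$ and $\|A'g_j\|/\lambda\le\tau$. Fix $W\ge W_0$. Call a vector *full* if all its entries exceed $\rho$ in magnitude.

*Step 1: reaching a full state.* Order the columns by nonincreasing norm. At frame $j=1,\dots,m$ we will have $T=\{1,\dots,j-1\}$. Choose
$$r=g_j,\qquad b_T=\hat\mu_T+A_T'r/\lambda,\qquad b_j=\rho+m\tau,\qquad b_i=0\quad(i>j).$$
We have $A_j'r=\gamma$. Since no columns are parallel, $|A_i'r|<\gamma$ for $i>j$. Thus (3) holds.

After it is added, an entry changes at most $m-1$ times, each time by at most $\tau$. It therefore stays in $(\rho,\rho+2m\tau)$. After $m$ frames the state is full and has norm less than $W$.

*Step 2: performing a move in two frames.* Put $C_1=5m^{3/2}\|A\|/\alpha$. Suppose that the state $x$ is full, with $Px=z$ and
$$\|(I-P)x\|\le(C_1+2)W. \tag{11}$$
Consider a move $z\to z+\delta k_j$ of width $W$. By subdividing it, we may assume that $|\delta|\le W$. We treat $\delta\ge0$. For $\delta<0$, use $-\rho$ as the target value of $\tilde x_j$ below, and $-g_j$ in place of $g_j$.

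We first find $\tilde x=z+A'u$ with
$$\tilde x_j=\rho,\qquad |\tilde x_i|>\rho+\tau\quad(i\ne j),\qquad \|A'u\|\le C_1W. \tag{12}$$
Take $u=(\rho-z_j)A_j/\|A_j\|^2+(2mW/\alpha)\xi$, where $\xi$ is a standard Gaussian vector in $A_j^\perp$.

For $i\ne j$, the entry $\tilde x_i$ is Gaussian with standard deviation at least $2mW$. Since $\rho+\tau\le W$, it lies in $[-\rho-\tau,\rho+\tau]$ with probability less than $1/(2m)$. Also, $\|\xi\|\le\sqrt{2n}$ with probability at least $1/2$. Some $\xi$ therefore satisfies all these requirements. For it,
$$\|u\|\le(2+2m\sqrt{2n})W/\alpha\le5m^{3/2}W/\alpha,$$
which proves (12).

In the first frame, $T=[m]$. Since $\tilde x-x$ lies in the range of $A'$, we can choose
$$b=\tilde x,\qquad r=\lambda(A')^\dagger(\tilde x-x).$$
In the second frame, $T=[m]\setminus\{j\}$. Choose
$$b=\tilde x+A'g_j/\lambda+\delta e_j,\qquad r=g_j.$$
Here $b_j=\rho+\gamma/\lambda+\delta>\rho$ and $A_j'r=\gamma$, so (3) holds. The new state is full by (12). Its null space component is $z+\delta k_j$, and it satisfies (11).

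*Step 3: conclusion.* All inputs used above have norm at most $C_2W$, for a polynomial $C_2$. To see this, use $\|Ab\|\le\|A\|\,\|(I-P)b\|$, $\|(A')^\dagger\|=1/\sigma$ and $\gamma/\alpha\le\lambda W/\sigma$.

After Step 1, all entries of $Px$ are less than $W$ in magnitude. Lemma 2(1) joins $Px$ to $0$, and Lemma 2(3) joins $0$ to any point of $WZ_K$. Following these walks by Step 2 gives $\|\hat x_t\|\ge\Gamma W/2$. Take $W=\epsilon/C_2$. The requirement $W\ge W_0$ holds when $\epsilon\ge C(\gamma+\rho)$, for a polynomial $C\ge 2C_2$. $\blacksquare$

### C. Proof of Theorem 3

*Part 1.* Let $R_F=\sup_{z\in Z_F}\|z\|$. Choose a pair $(F,j)$ in (6) that attains $R_G$, and put $a=\|k_j-\Pi_Fk_j\|\le1$. Then $\|v_{F,j}\|=1/a$ and $\|\Pi_Fk_j\|\le\sqrt{1-a^2}$. Since $v_{F,j}\perp F$,
$$R_G^2\le R_F^2+\frac{(1+R_F\sqrt{1-a^2})^2}{a^2}\le\frac{(R_F+1)^2}{a^2}.$$
Iterate downward from $G=K$. This gives $\Gamma\le(m-n)/\prod_l a_l$, where the $a_l$ are the Gram–Schmidt lengths of a basis $\{k_j:j\in J\}$ of $K$. With $B=J^c$,
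$$\prod_l a_l^2=\det\big(I-A_J'(AA')^{-1}A_J\big)=\frac{\det(AA'-A_JA_J')}{\det AA'}=\frac{(\det A_B)^2}{\det AA'}.$$
For an integer matrix, $|\det A_B|\ge1$.

*Parts 2 and 3.* If $Av=0$ and $v_j=1$, taking the inner product with $A_j$ gives
$$\sum_{i\ne j}|v_i|\ge1/\nu. \tag{13}$$

Suppose that a set $E$ is split into $L$ groups of equal size, and that the columns of any $L_0$ groups span the range of $A_E$. We claim that
$$\Gamma+1\ge\prod_{i=L_0}^{L-1}\Big(1+\frac1{\nu i}\Big). \tag{14}$$

Start the pivots (7) from $J=E^c$, and let $\Phi=\sum_{i\notin J}M_i$. A pivot on $j$ removes $M_j$ from this sum. By (13), it adds at least $M_j/\nu$ to the other terms. No weight decreases.

While $\ell>L_0$ groups remain, choose one of total weight at least $\Phi/\ell$, and pivot on all its elements. These pivots are allowed because the other groups span the range of $A_E$. They increase $\Phi$ by at least $(1/\nu-1)\Phi/\ell$, and multiply the number of remaining indices by $(\ell-1)/\ell$. The average remaining weight is therefore multiplied by at least
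$$\frac{\ell-1+1/\nu}{\ell-1}=1+\frac1{\nu(\ell-1)}.$$
This average starts at $1$, so (8) proves (14).

For part 2, assume $D\ge2$, since otherwise there is nothing to prove. Choose a minimal nonempty $E$ with $|E|\ge D\operatorname{rank}A_E$. By minimality, equality holds, and $|S|\le D\operatorname{rank}A_S$ for all $S\subseteq E$. The matroid partition theorem [17] says that this last condition is equivalent to $E$ being a disjoint union of $D$ independent sets. By counting, each of them is a basis of the range of $A_E$. Apply (14) with $L=D$ and $L_0=1$. Each factor with $i\le1/\nu$ is at least $2$.

For part 3, use singletons, with $L=m$ and $L_0=n$. Put $a=1/\nu$. Since
$$\log\Big(1+\frac ai\Big)\ge\frac a{i+a}\ge a\log\frac{i+1+a}{i+a},$$
the product is at least $((m+a)/(n+a))^a$. Now apply (13) to a null vector with at most $n+1$ nonzero entries, normalized at its largest entry. This gives $a\le n$, and hence $(m+a)/(n+a)\ge(m+n)/(2n)$. $\blacksquare$

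### D. Proofs for Sec. V

*1) Corollary 2.* Let $A_B$ be invertible. For $j\notin B$, take $J=(B\cup\{j\})^c$. Then $\Gamma\ge\|v_{F,j}\|\ge\|A_B^{-1}A_j\|$. For $j\in B$, the last norm is $1\le\Gamma$. Hence
$$\Gamma\ge\|A_B^{-1}A\|/\sqrt m\ge\sigma\|A_B^{-1}\|/\sqrt m.$$
By [13, Theorem 1.4], for $m\ge2n$ there is an absolute $c>0$ such that, with probability tending to one, some $n\times n$ submatrix has smallest singular value at most $e^{-cn}$. Also $\sigma\ge1$ with probability tending to one. This gives the lower bound.

For the upper bound, let $N=\binom mn\le2^m$. By Cauchy–Binet, $\mathbb E\det AA'=n!\,N$. Each $|\det A_B|$ is distributed as a product of independent variables $\chi_1,\dots,\chi_n$, and $\mathbb E\chi_i^{-1/2}\le c_0i^{-1/4}$ for an absolute $c_0$. By Markov's inequality and a union bound, with probability at least $1-2/N$,
$$\det AA'\le n!\,N^2,\qquad \min_B|\det A_B|\ge N^{-4}c_0^{-2n}\sqrt{n!}.$$
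Apply part 1 of Theorem 3. $\blacksquare$

*2) Proposition 1.* Each column of $[H\ I]$ has at most one $+1$, at most one $-1$, and zeros elsewhere. This matrix is therefore totally unimodular. Any set of its independent columns contains an invertible square submatrix, using all those columns, whose inverse has entries $0,\pm1$. Accounting for the factor $1/4$ gives $\|A_S^\dagger\|\le4n$.

The null vectors of $A$ are $(p,-4Hp)$. Pivot on $1,2,3,\dots$ in order. For $l\ge2$, the $l$th pivot vector minimizes $\|p\|^2+16\|Hp\|^2$ subject to $p_1=\dots=p_{l-1}=0$ and $p_l=1$. Thus $p_{i+1}+p_{i-1}=\frac{33}{16}p_i$ for $l<i\le n$, with $p_{n+1}=0$. Put $q=(33-\sqrt{65})/32=0.779\ldots$ and $L=n+1-l$. The solution is
$$p_{l+i}=\frac{q^i-q^{2L-i}}{1-q^{2L}}.$$
For $L\ge10$, this gives $p_{l+1}\ge0.77$ and $p_{l+2}\ge0.59$. The weights at the times of their pivots therefore satisfy
$$M_l\ge0.77M_{l-1}+0.59M_{l-2},\qquad4\le l\le n-8.$$
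Since $M_2,M_3\ge1$ and $0.77(1.2)+0.59>1.2^2$, we get $M_l\ge1.2^{\,l-3}$. Now use (8). $\blacksquare$

*3) Proposition 2.* Here $O(1)$ depends only on $A,\gamma,\lambda,\rho,\epsilon$. At times $t_0$ and $t_0+1$ we have $|T^c|\ge n$. By (3) and general position, both residuals are $O(1)$. Hence
$$\|\hat x_{t_0}\|\ge\|y_{t_0}\|/\|A\|-O(1).$$
At time $t_0+1$, (3) shows that the entries in $T$ change by $O(1)$. The entries outside $T$ were at most $\rho$ in magnitude. Therefore
$$\|\hat x_{t_0+1}\|\ge\|\hat x_{t_0}\|-O(1),\qquad\|A\hat x_{t_0+1}\|=O(1).$$
Apply part 1 of Theorem 1 with initial state $\hat x_{t_0+1}$. Its bound depends on that state only through $\|A\hat x_{t_0+1}\|$, so all later displacements are $O(1)$. $\blacksquare$

*4) Proposition 3.* Choose a nonzero $v\in K$. Let $y_0=0$ and $y_t-y_{t-1}=Rv_jA_j$, where $j\equiv t\pmod m$. This input has period $m$. Below, $O(1)$ is uniform in $R>0$ and $t\ge2$.

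Optimality gives $\|A'(y_t-A\hat x_t)\|_\infty\le\gamma$, so all residuals are $O(1)$. Also $\hat\mu=\hat x_{t-1}+O(1)$. Hence $A\hat b=Rv_jA_j+O(1)$. Since $\hat b$ has the least $\ell_1$ norm among vectors with the same image,
$$\|\hat b\|_1\le R|v_j|+O(1).$$
Taking the inner product of $A\hat b$ with $A_j$ gives
$$R|v_j|\le\|\hat b\|_1-(1-\nu)\sum_{i\ne j}|\hat b_i|+O(1).$$
Thus $\sum_{i\ne j}|\hat b_i|=O(1)$, and then $\hat b=Rv_je_j+O(1)$. Each period adds $Rv+O(1)$ to the estimate. For large $R$, the quantity $v'\hat x_t$ grows linearly. $\blacksquare$

### E. Proofs of Lemmas 1 and 2

*1) Lemma 1.* Set $y_0=A\bar x$, $r_0=y_0-A\hat x_0$ and $u_t=y_t-A\hat\mu$. Then
$$u_t=r_{t-1}+(y_t-y_{t-1})+A(\hat x_{t-1}-\hat\mu),$$
so $\|u_t\|\le\|r_{t-1}\|+\beta$. Also $u_t=r_t+A(\hat x_t-\hat\mu)$, so (3) gives
$$u_t'r_t=\|r_t\|^2+\lambda^{-1}\|A_T'r_t\|^2+\gamma\|(\hat x_t)_{T^c}\|_1. \tag{15}$$
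Since $\|A_{T^c}'r_t\|_\infty\le\gamma$, we have $\|A_T'r_t\|^2\ge\sigma^2\|r_t\|^2-m\gamma^2$.

If $\|r_t\|>\|r_{t-1}\|$, then $u_t'r_t\le\|r_t\|^2+\beta\|r_t\|$. In that case (15) gives $\sigma^2\|r_t\|^2\le\lambda\beta\|r_t\|+m\gamma^2$, and so
$$\|r_t\|\le\lambda\beta/\sigma^2+\sqrt m\,\gamma/\sigma.$$
By induction, $\|r_t\|\le U-\beta$ at all times. It follows that $\|u_t\|\le U$ and $\|A(\hat x_t-\bar x)\|\le U$. Finally, (15) gives
$$\gamma\|(\hat x_t)_{T^c}\|_1\le U\|r_t\|-\|r_t\|^2\le U^2/4.\qquad\blacksquare$$

*2) Lemma 2.* By scaling, take $W=1$.

*Part 1.* Write $\tilde z-z=\sum_{j\in J}\delta_jk_j$. Repeat $N$ times the cycle of steps $\delta_jk_j/N$. The segment from $z$ to $\tilde z$ is a compact subset of the open set where all entries in $J$ have magnitude less than $1$. For large $N$ the steps stay in this open set, so they are moves.

*Part 2.* Use induction on $\dim F$. The case $F=\{0\}$ is trivial.

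Let $z$ be on the walk. By going backward and then forward, we obtain a walk that starts at $z$ and uses the same directions. Consider its first move after which the directions used span $F$. Suppose that this move starts at $z^*$ and has direction $k_j$. Let $F_0$ be the span of the earlier directions, so that $F=F_0\oplus\operatorname{span}\{k_j\}$.

By induction, $\Pi_{F_0}z$ and $\Pi_{F_0}z^*$ lie in $Z_{F_0}$. Since $z-z^*\in F_0$, there is a single $\theta$ with
$$\Pi_Fz=\Pi_{F_0}z+\theta v_{F_0,j},\qquad\Pi_Fz^*=\Pi_{F_0}z^*+\theta v_{F_0,j}.$$
Since $k_j\in F$, we have $z_j^*=(\Pi_{F_0}z^*)_j+\theta$. The move requires $|z_j^*|<1$, so $|\theta|<h_{F_0,j}$. Thus $\Pi_Fz\in Z_F$.

The difference of the endpoints lies in $F$, so it equals the difference of their projections. Its norm is at most $2\Gamma$.

*Part 3.* Again use induction on dimension. Fix a pair $(F,j)$ in the union (6) for $G$, and write $v=v_{F,j}$ and $h=h_{F,j}$. Adding $\theta v$ does not change any entry $z_i$ with $k_i\in F$. By induction, all points of the slice $Z_F+\theta v$ are therefore joined by walks with directions in $F$.

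Let $|\theta|<h$. Since $Z_F$ is symmetric and star-shaped, some $z\in Z_F$ has $|z_j+\theta|<1$. Small moves along $k_j$, of either sign, are allowed at $z+\theta v$. They lead to
$$(z+\delta\,\Pi_Fk_j)+(\theta+\delta\|v\|^{-2})\,v.$$
Since $Z_F$ is open in $F$, the slice at $\theta$ is joined to every nearby slice.

The classes of mutually joined slices thus partition $(-h,h)$ into open sets. There can be only one class, and it contains the slice through $0$. $\blacksquare$
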